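# On the number of channels needed to learn at optimal rates with convolutional neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many channels a deep ReLU convolutional neural network (CNN) with one-sided zero-padding needs in order to approximate and learn smooth functions at the optimal rate. Let $L$ be the depth, and let $M$, which is at least a fixed power of $L$, bound the product of the layer norms. With three or more channels, the worst-case $L^p$ error for $\alpha$-Hölder functions of $d$ variables has exact order $(L\min\{\log M,L\})^{-\alpha/d}$, for every $\alpha>0$. With two channels, it has the order of the maximum of this quantity and $L^{-4}$. With one channel, it does not tend to zero. Consequently, least squares with three channels attains the minimax rate for every $\alpha$, without logarithmic factors. With two channels it does so when $\alpha<4d$, but its worst-case risk is at least of order $n^{-8/9}$ for every choice of $L$ and $M$. For fully connected networks, the smallest width giving the optimal $L^p$ rates for all $\alpha$ is $\max\{d,2\}+1$, one more than universality requires.

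## 1. Introduction

Deep networks of bounded width are studied from two directions. One seeks optimal rates of approximation [13, 15, 20, 27] and estimation [9, 19], and takes the width as large as the construction requires. The other seeks the smallest width that gives universality. For scalar functions on $[0,1]^d$, this width is $d+1$ in the uniform norm [4] and $\max\{d,2\}$ in $L^p$ [7]; see also [18]. Universality of CNNs with few channels is studied in [6, 11]. Liu and Chen [12] joined the two directions by showing that width $d+O(1)$ gives the optimal rate for smoothness $\alpha\le1$. To our knowledge, it has not been determined whether the narrowest universal networks can exploit all orders of smoothness.

The question takes a sharp form for the CNNs of Yang, Feng and Zhou [25]. These have no residual connections, no downsampling and no fully connected hidden layers, so the channels are their only memory. With six channels, [25] proves the approximation rate $L^{-\alpha/d}$, and minimax learning rates up to logarithms, for $\alpha<(d+3)/2$. Its authors suggest that the restriction on $\alpha$ comes from the proof and not from the architecture, and they leave its removal open.

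We show that their suggestion is correct as soon as there are three channels. With two channels the networks are still universal, but the architecture itself limits the usable smoothness. Our results are the following.

1. We find the exact order of the $L^p$ approximation error for every fixed number of channels, every smoothness, and every norm bound above a fixed power of the depth. This includes unconstrained weights.
2. We prove that two channels saturate at exactly $L^{-4}$. The cause is that a network of width two may have exponentially many breakpoints but takes at most $2L^2$ values at them.
3. For regression and hinge-loss classification, we obtain minimax rates without logarithmic factors. This holds with three channels for all $\alpha$, and with two channels for $\alpha<4d$. For $\alpha>4d$, least squares with two channels is polynomially suboptimal for every choice of depth and norm bound.
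4. We determine the corresponding threshold for fully connected networks.

Section 2 contains the approximation results. Sections 3 and 4 treat regression and classification, and Section 5 lists what remains open. Proofs that are not in the main text are in the Supplementary Materials.

### 1.1. Notations

We write $[i:j]=\{i,\dots,j\}$, $a\vee b=\max\{a,b\}$, $a\wedge b=\min\{a,b\}$ and $\sigma(t)=t\vee0$. Truncation to $[-B,B]$ is denoted by $\pi_B$, and Lebesgue measure by $|\cdot|$. As in [25], $\mathcal H^\alpha(R)$ is the ball of radius $R$ in the space of restrictions to $[0,1]^d$ of $\alpha$-Hölder functions on $\mathbb R^d$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters of a statement, such as $d,\alpha,p,J$. They never depend on $L$, $M$, $n$, the target or the marginal distribution. We assume $d\ge2$, except in Section 2.3.

## 2. Convolutional neural networks

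Fix a filter size $s\in[2:d]$. A hidden state with $J$ channels is a $d\times J$ matrix with rows $u_1,\dots,u_d\in\mathbb R^J$. A layer acts by
$$u_i\longmapsto\sigma\Big(\sum_{k=1}^sW_ku_{i+k-1}+b\Big),\qquad u_i:=0\ \text{ for } i>d. \tag{2.1}$$
The input $x\in[0,1]^d$ is a state with one channel. The output is a linear functional of the state after $L$ layers.

The norm of a layer is the largest $\ell^1$ norm of a row of $(W_1,\dots,W_s,b)$. Let $\kappa$ be the $\ell^1$ norm of the output weights, multiplied by $\prod_{\text{layers}}(\text{norm}\vee1)$. The class $\mathcal{CNN}(s,J,L,M)$ consists of the functions realized with $\kappa\le M$.

We use three facts from [25]. The class increases with $J$, $L$ and $M$ (and, by adding zero taps, with $s$). Its members are bounded by $M$. For $M\ge1$ and $\delta\le1/2$, its covering numbers satisfy
$$\log\mathcal N\big(\delta,\mathcal{CNN}(s,J,L,M),\|\cdot\|_\infty\big)\lesssim L\log(LM/\delta). \tag{2.2}$$

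### 2.1. Approximation

Put
$$\epsilon(L,M):=\big(L\,(\log M\wedge L)\big)^{-\alpha/d}.$$

**Theorem 2.1.** *Let $\alpha>0$, $1\le p<\infty$ and $J\in\mathbb N$. There is $C_0\ge1$ such that, for all $L\ge2$ and $L^{C_0}\le M\le\infty$,*
$$\sup_{h\in\mathcal H^\alpha(1)}\ \inf_{f\in\mathcal{CNN}(s,J,L,M)}\|h-f\|_{L^p([0,1]^d)}\asymp\begin{cases}1,&J=1,\\ \epsilon(L,M)\vee L^{-4},&J=2,\\ \epsilon(L,M),&J\ge3.\end{cases}$$
*For $J\ge5$, this also holds with $p=\infty$.*

For polynomial $M$, the rate $\epsilon(L,M)$ has order $(L\log L)^{-\alpha/d}$. The last assertion therefore removes the smoothness restriction from [25, Theorem 2.1], although our exponent $C_0$ is not explicit. As $M$ grows to $e^L$, the rate improves to the super-convergence rate $L^{-2\alpha/d}$. Table 1 lists the closest results. Rates for CNNs with downsampling can also be derived from those for fully connected networks; see [24, Appendix A].

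**Table 1.** Approximation rates in terms of the depth. "FC" means fully connected. The last three rows concern $p<\infty$.

| | Architecture | Smoothness | Rate |
|---|---|---|---|
| [16] | CNN with residual blocks | all $\alpha$ | $(L/\log L)^{-\alpha/d}$ |
| [25] | CNN, 6 channels, polynomial $M$ | $\alpha<(d+3)/2$ | $L^{-\alpha/d}$ |
| [27] | FC, width $2d+10$ | all $\alpha$ | $(L/\log L)^{-2\alpha/d}$ |
| [20] | FC, width $25d+31$ | all $\alpha$ | $L^{-2\alpha/d}$ |
| [12] | FC, width $d+O(1)$ | $\alpha\le1$ | $L^{-2\alpha/d}$ |
| Theorem 2.1 | CNN, 3 channels | all $\alpha$ | $\epsilon(L,M)$ |
| Theorem 2.1 | CNN, 2 channels | all $\alpha$ | $\epsilon(L,M)\vee L^{-4}$ |
| Theorem 2.7 | FC, width $(d\vee2)+1$ | all $\alpha$ | $\epsilon(L,M)$ |

For learning, we need the upper bounds under an arbitrary distribution. Write $\epsilon_3=\epsilon(L,M)$ and $\epsilon_2=\epsilon(L,M)\vee L^{-4}$.

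**Proposition 2.2.** *For $\alpha,\gamma>0$ there are constants $C_0,C$ with the following property. Let $J\in\{2,3\}$, $L\ge2$, $M\ge L^{C_0}$ and $h\in\mathcal H^\alpha(1)$, and let $\mu$ be a probability measure on $[0,1]^d$. Then some $f\in\mathcal{CNN}(s,J,L,M)$ satisfies $|f|\le1$ and*
$$\mu\{|f-h|>C\epsilon_J\}\le L^{-\gamma}.$$

The proof keeps the whole computation in one real variable $z$. For an integer $K\ge0$, let $T_K(t)$ equal $t$ for $t\le0$, $\operatorname{dist}(t,\mathbb Z)$ for $0\le t\le K$, and $t-K$ for $t\ge K$. A *program* starts from $z=x_1$ and executes instructions of the forms
$$\text{(A)}\quad z\leftarrow z+\psi(z+bx_j),\qquad\qquad\text{(B)}\quad z\leftarrow z+\psi(T_K(z)),$$
where $\psi:\mathbb R\to\mathbb R$ is continuous and piecewise affine. Any piecewise affine update $z\leftarrow\psi(z)$ is of type (A) with $b=0$.

The *size* of an instruction is the number of pieces of $\psi$, plus $K$ in case (B). Its *height* is the maximum of $2$, its size, $|b|$, $|\psi(0)|$ and the Lipschitz constant of $\psi$. The size of a program is the sum of the sizes of its instructions, and its height is the product of their heights.

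**Lemma 2.3.** *The output of a program of size $S$ and height $\Gamma$ belongs to $\mathcal{CNN}(2,3,CS,\Gamma^C)$, where $C$ depends only on $d$. Two channels suffice if no instruction of type (A) has $j=1$ and $b\ne0$.*

Now let $Q=2^\omega$ be large, $N=Q^3$ and $\Lambda\in[\log N,N]$. Eventually $N\asymp L$ and $\Lambda\asymp\log M\wedge L$. An integer is *short* if it has $O(1)$ digits in base $Q$. A program is *admissible* if it has size $O(N)$ and height $e^{O(\Lambda)}$.

We also use Boolean circuits in which a gate may have any number of output bits, each an arbitrary function of the gate's inputs. Such a circuit is *admissible* if its fan-ins $m_i\ge1$ satisfy
$$\sum_i2^{m_i}=O(N),\qquad\sum_im_i=O(\Lambda).$$
Both kinds of admissibility are preserved by boundedly many compositions.

**Lemma 2.4.** *Suppose that an admissible circuit computes a short integer $G(\nu)$ from a short integer $\nu\ge0$. There is $\delta\ge e^{-O(\Lambda)}$ such that, for each $\lambda\in[0,\delta]$, an admissible program made of updates $z\leftarrow\psi(z)$ maps*
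$$\nu+t\longmapsto\lambda G(\nu)+t\qquad\text{for all }|t|\le\delta .$$

Thus one variable can run a digital computation while carrying a real number $t$ unchanged. With three channels we digitize all coordinates and apply the lemma. With two channels we extract only the position of $x_1$ in a grid of $N^2$ cells. We carry the remainder of $x_1$ as $t$ and use it at the end for linear interpolation, which gives the error $N^{-4}$.

The construction draws on several known ideas: storing a string in one real number [21], bit extraction [3], encoding followed by table lookup in a narrow network [18], max–min strings [4], and shifted grids [9, 13].

### 2.2. Saturation with two channels

A *breakpoint* of a piecewise affine function is a point at which it is not locally affine. A network of width two can have exponentially many breakpoints [23], so the usual lower bound by counting pieces [26] is too weak here. We count values instead.

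**Lemma 2.5.** *Let $f:\mathbb R\to\mathbb R$ be a ReLU network with $L$ hidden layers of width two and arbitrary weights. Then $f$ takes at most $2L^2$ distinct values at its breakpoints.*

*Proof.* Let $\gamma_\ell(t)\in\mathbb R^2$ be the pre-activation of layer $\ell$. We claim that the image of $\gamma_\ell$ lies in a union of at most $2\ell-1$ lines. This is clear for $\ell=1$. The map $\sigma$ either fixes a point or sends it to one of the two coordinate axes, and an affine map sends a line into a line. The claim follows by induction.

Let $t$ be a breakpoint of $f$, and let $\ell$ be the first layer for which $\sigma\circ\gamma_\ell$ is not locally affine at $t$. Then $\gamma_\ell$ is locally affine at $t$, and one of its coordinates vanishes at $t$ with nonzero derivative. Near $t$, the curve is therefore a nondegenerate segment that crosses a coordinate axis transversally. This segment lies in one of the $2\ell-1$ lines, so $\gamma_\ell(t)$ is one of at most $2(2\ell-1)$ points. The value $f(t)$ is determined by $\gamma_\ell(t)$, and $\sum_{\ell\le L}2(2\ell-1)=2L^2$. ∎

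**Theorem 2.6.** *Every $f\in\mathcal{CNN}(s,2,L,\infty)$ satisfies*
$$\big|\{x\in[0,1]^d:\ |f(x)-x_1-x_1^2|>(6400L^2)^{-2}\}\big|\ge1/2 .$$

*Proof.* By (2.1), rows $2,\dots,d$ of the hidden states do not depend on $x_1$. For fixed $x_2,\dots,x_d$, the function $f$ is therefore a network of width two in $t=x_1$, plus a constant. By Fubini's theorem it suffices to treat this univariate function.

Put $h(t)=t+t^2$, $\rho=1/(64L^2)$ and $\epsilon=(\rho/100)^2$, and let $E=\{t\in[0,1]:|f-h|\le\epsilon\}$. Let $V$ consist of $f(0)$, $f(1)$ and the values of $f$ at its breakpoints. It has at most $4L^2$ elements. Since $1\le h'\le3$, the set
$$E_0=\{t\in[0,1]:\operatorname{dist}(h(t),V)\le2\rho\}$$
has measure at most $1/4$.

Let $I\subseteq[0,1]$ be a maximal interval on which $f$ is affine, with slope $a$, and suppose that $I$ contains a point $t\in E\setminus E_0$. The values of $f$ at the endpoints of $I$ lie in $V$, while $\operatorname{dist}(f(t),V)\ge\rho$. Hence $|a||I|\ge\rho$. There are two cases.

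- If $|a|\ge6$, then $|(f-h)'|\ge|a|/2$ on $I$. So $|E\cap I|\le4\epsilon/|a|\le4\epsilon|I|/\rho$.
- If $|a|<6$, then $|I|\ge\rho/6$. A monic quadratic has absolute value at most $\epsilon$ on a set of measure at most $3\sqrt\epsilon$. So $|E\cap I|\le18\sqrt\epsilon\,|I|/\rho$.

In both cases $|E\cap I|\le|I|/4$. Summing over these intervals gives $|E|\le1/2$. ∎

### 2.3. Fully connected networks

Let $d\ge1$. Let $\mathcal{FC}(J,L,M)$ be the class of fully connected ReLU networks with $L$ hidden layers of width $J$ and $\kappa\le M$, where $\kappa$ is defined through row norms as above. Put $J_*=d\vee2$, the minimal width for $L^p$ universality [7].

**Theorem 2.7.**

1. *Proposition 2.2 holds for $\mathcal{FC}(J_*+1,L,M)$, with error $\epsilon(L,M)$.*
2. *There are a quadratic polynomial $h$ and $c>0$ such that every $f\in\mathcal{FC}(J_*,L,\infty)$ satisfies, on at least half of $[0,1]^d$, the bound $|f-h|\ge cL^{-4}$ if $d=1$ and the bound $|f-h|\ge cL^{-2}$ if $d\ge2$.*

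For both architectures, optimal rates at all orders of smoothness cost exactly one neuron, or one channel, more than $L^p$ universality.

## 3. Regression

Let $(X_i,Y_i)_{i\le n}$ be independent copies of $(X,Y)$. Here $X$ has an arbitrary distribution $\mu$ on $[0,1]^d$, and $Y=h(X)+\xi$ with $h\in\mathcal H^\alpha(1)$. We assume that $\mathbb E[e^{t\xi}\mid X]\le e^{\varsigma^2t^2/2}$ for all $t\in\mathbb R$. Consider the least squares estimator
$$\widehat f_n\in\operatorname*{argmin}_{f\in\mathcal F_n}\sum_{i=1}^n(f(X_i)-Y_i)^2,\qquad\mathcal F_n=\{\pi_1f:f\in\mathcal{CNN}(s,J,L_n,M_n)\}. \tag{3.1}$$

**Theorem 3.1.** *Let $\alpha>0$. There is $C_0$ such that the following holds whenever $L_n^{C_0}\le M_n\le n^{O(1)}$.*

1. *Suppose that $J\ge3$, or that $J=2$ and $\alpha<4d$. If $L_n\asymp n^{d/(2\alpha+d)}/\log n$, then*
$$\mathbb E\|\widehat f_n-h\|_{L^2(\mu)}^2\lesssim n^{-\frac{2\alpha}{2\alpha+d}}.$$
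2. *Suppose that $J=2$ and $\alpha\ge4d$. If $L_n\asymp(n/\log n)^{1/9}$, then*
$$\mathbb E\|\widehat f_n-h\|_{L^2(\mu)}^2\lesssim(\log n/n)^{8/9}.$$

The rate in the first part is the minimax rate [22]. No logarithm appears because the factor $\log M$ in (2.2) is recovered in the approximation bound. A cancellation of this kind was obtained in [17] for fully connected networks and Lipschitz targets.

The next theorem shows that the exponent $8/9$ cannot be improved, even by taking very deep networks and regularizing through the norm.

**Theorem 3.2.** *Let $J=2$ and $\alpha>0$, and let $\xi$ be standard normal and independent of $X$. There is $c>0$ such that, for all large $n$, all $L_n\in\mathbb N$, all $M_n\in[0,\infty)$ and every measurable choice of minimizer in (3.1),*
$$\sup_{\mu}\sup_{h\in\mathcal H^\alpha(1)}\mathbb E\|\widehat f_n-h\|_{L^2(\mu)}^2\ge cn^{-8/9}.$$

Note that $2\alpha/(2\alpha+d)>8/9$ exactly when $\alpha>4d$. With one channel the estimator is inconsistent, by Theorem 2.1. Hence the least number of channels with which (3.1) attains the minimax rate is two for $\alpha<4d$ and three for $\alpha>4d$.

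## 4. Binary classification

Let $Y\in\{-1,1\}$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$. Assume the Tsybakov noise condition
$$\mathbb P(|2\eta(X)-1|\le t)\le c_qt^q\qquad(t>0). \tag{4.1}$$
Let $\widehat f_{\phi,n}$ minimize $\sum_i\phi(Y_if(X_i))$ over the class $\mathcal F_n$ in (3.1), where $\phi(t)=\sigma(1-t)$ is the hinge loss. The excess hinge risk $\mathcal R_\phi$ is an upper bound for the excess classification risk.

**Theorem 4.1.** *Assume (4.1) with $q\in[0,\infty)$, and let $\eta\in\mathcal H^\alpha(R)$. Suppose that $J\ge3$, or that $J=2$ and $\alpha<4d$. There is $C_1$ such that, if*
$$L_n\asymp n^{\frac{d}{(q+2)\alpha+d}}/\log n,\qquad L_n^{C_1}\le M_n\le n^{O(1)},$$
*then*
$$\mathbb E\,\mathcal R_\phi(\widehat f_{\phi,n})\lesssim n^{-\frac{(q+1)\alpha}{(q+2)\alpha+d}}.$$

This is the minimax rate of Audibert and Tsybakov [2]. The range $\alpha<4d$ contains the whole smoothness range treated with six channels in [25].

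## 5. Conclusion

A CNN with one-sided padding needs two channels to be universal and three to exploit every order of smoothness. The two-channel networks have the exact saturation exponent $4$ for approximation and $8/9$ for least squares.

Several questions are not settled here. In the uniform norm, our results place the number of channels needed for all $\alpha$ between three and five. We have not optimized $C_0$, and the upper bounds do not cover smaller norm budgets. For two channels and $\alpha\ge4d$, a factor $(\log n)^{8/9}$ separates Theorems 3.1 and 3.2. Finally, Theorem 2.6 uses the fact that only one spatial position sees $x_1$, so it does not apply to two-sided padding.

# Supplementary Materials

## SM1. Programs and circuits

### SM1.1. Proof of Lemma 2.3

An instruction of height $g$ multiplies $|z|\vee1$ by at most $(1+g)^2\le g^4$. Hence all values of $z$ and all arguments of the functions $\psi$ are bounded in absolute value by $H_0=2\Gamma^4$. Put $H=20\Gamma^2H_0$, and note that $S\le\Gamma$.

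Call the first two channels $P$ and $y$. Between instructions we maintain
$$P=(z+H,x_2,\dots,x_d)^\top.$$
The third channel, if present, carries $x$ unchanged. Scalar biases below are added to every row.

*Input and output.* Start with $P=x$ and $y=(H,\dots,H)^\top$. The filter $(0,1)$ shifts a channel up by one row and inserts a zero. After $d-1$ shifts we have $y=(H,0,\dots,0)^\top$, and we add $y$ to $P$. At the end of the program, set $y\equiv H$ and output $P_1-y_1$.

*Preparing the argument.* Let $t$ be the argument of $\psi$ in the current instruction. We produce
$$y=(t+2H_0,0,\dots,0)^\top. \tag{S1}$$

For (A) with $j\ge2$, copy $P$ to $y$ and shift it $j-1$ times. Then $y_1=x_j$, and all entries of $y$ lie in $[0,1]$. For $j=1$, copy the third channel instead. If $b=0$, no copy is needed. The update $y\leftarrow\sigma(P+by-H+2H_0)$ now gives (S1), because its argument is negative in rows $2,\dots,d$.

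For (B), start from $y^{(0)}=0$ and apply the layers
$$y^{(i)}=\sigma\big(i-2(P-H)-y^{(i-1)}\big),\qquad i\in[1:2K]. \tag{S2}$$
We have $T_0(v)=v$ and $T_k(v)=\big(T_{k-1}(v)\wedge(k-v)\big)\vee(v-k)$. By induction, $T_k(P-H)=P-H-k+y^{(2k)}$ in every row. One more layer sets $y\leftarrow\sigma(T_K(P-H)+2H_0)$. This gives (S1), since $T_K(x_i-H)=x_i-H$.

*Adding $\psi(t)$.* Suppose that $\psi$ has $k$ pieces and the instruction has height $g$. Extend $\psi|_{[-H_0,H_0]}$ affinely to the value zero at $-2H_0$. This gives
$$\psi(t)=\sum_ic_i\,\sigma(t+2H_0-\theta_i)\qquad(|t|\le H_0),$$
with at most $k+1$ terms, $0=\theta_0<\theta_1<\dots\le3H_0$ and $|c_i|\le3g$. As in [18], we accumulate the terms by the layers
$$(P,y)\leftarrow\big(\sigma(P+c_iy),\ \sigma(y-\theta_{i+1}+\theta_i)\big), \tag{S3}$$
where the last layer sets $y=0$ instead. In rows $2,\dots,d$, the channel $y$ stays zero and $P$ does not change. In row 1, the partial sums are at most $9g(g+1)H_0\le H-H_0$ in absolute value. So $P_1$ stays nonnegative and ends at $z+\psi(t)+H$. The total depth is $L'=O(S)$.

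*The norm.* First ignore the biases. By positive homogeneity, we may store $y/(4K)$ in place of $y$ during (S2). Each of those $2K$ layers then has norm at most $1+1/(2K)$. During (S3) we store $P/(3g(k+1))$, and each layer has norm at most $1+1/(k+1)$. Undoing these scalings and executing the other $O(d)$ layers costs a factor $g^{O(1)}$ per instruction. So the product of the norms is $\Gamma^{O(1)}$.

All biases are bounded by some $H'=O(H)$. Multiply the first filter and all biases by $1/(L'H')$, and the output weights by $L'H'$. The function is unchanged, and each bias now adds at most $1/L'$ to the norm of its layer. Hence $\kappa\le\Gamma^{O(1)}$. ∎

### SM1.2. Proof of Lemma 2.4

Number the gates $1,\dots,S$ in topological order, so that $S=O(\Lambda)$. Set $u_0=1/4$ and $u_i=2^{-m_i-2}u_{i-1}$. Give the $j$th wire entering gate $i$ the weight $2^ju_i$, for $0\le j<m_i$. The wires entering the gates after $i$ then have total weight at most
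$$\sum_{l>i}u_{l-1}/4\le u_i/3 .$$

Represent $G$ in two's complement and give the output wires the corresponding weights $\pm2^j\lambda$. Choose $\delta=u_S2^{-O(\omega)}$ so small that $|t|$ plus the total absolute weight of the output wires is at most $u_S/24$. Then $\delta\ge e^{-O(\Lambda)}$.

Call a wire *pending* if it carries the bit 1, its source has been processed, and its destination has not. Output wires remain pending once their source is processed. We maintain
$$z=(\text{unprocessed digits of }\nu)+(\text{total weight of the pending wires})+t .$$

First process the $O(1)$ base-$Q$ digits of $\nu$, starting with the most significant. If the current digit is $k$, in position $i$, then
$$z\in[kQ^i-\tfrac14,\ (k+1)Q^i-\tfrac34].$$
On this interval, subtract $kQ^i$ and add the weights of the wires leaving the nonzero bits of $k$. Interpolate linearly between the intervals and extend by constants. This is an instruction of size $O(Q)$ and height $Q^{O(1)}$.

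Next process the gates in order. When gate $i$ is reached, all its sources have been processed. Therefore $|z-ku_i|\le3u_i/8$, where $k\in[0:2^{m_i}-1]$ encodes the input of the gate. On this interval apply
$$z\leftarrow z-ku_i+c_i(k),$$
where $c_i(k)$ is the total weight of the outgoing wires that carry 1. We have $|c_i(k)|\le3u_i/8$, and consecutive intervals are $u_i/4$ apart. Linear interpolation therefore gives a 6-Lipschitz function, and the instruction has size and height $O(2^{m_i})$.

After the last gate, $z=\lambda G(\nu)+t$. The total size is $O(Q+\sum_i2^{m_i})=O(N)$, and the logarithm of the height is $O(\omega+\sum_im_i)=O(\Lambda)$. ∎

### SM1.3. Circuits for smooth functions

We use two kinds of admissible circuits.

*Arithmetic.* The classical algorithms add, subtract, multiply, compare and divide short integers with $O(1)$ operations, each involving at most three digits [8, Section 4.3.1]. Unrolling them gives $O(1)$ gates of fan-in at most $3\omega$. These circuits are admissible because $2^{3\omega}=N$.

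*Tables.* Let $T\in[\Lambda/\omega,2\Lambda/\omega]$ be a power of two, and consider a table with $NT$ entries of $O(\omega)$ bits each. One gate reads $3\omega$ address bits and outputs a block of $T$ entries. A binary selection tree, with $O(T\omega)=O(\Lambda)$ gates of fan-in three, picks the required entry. This circuit is admissible because $\Lambda\le N$.

From now on, put $\epsilon_0=(N\Lambda)^{-\alpha/d}$ and fix an integer $r\ge6$ with $r(\alpha\wedge1)\ge6\alpha/d$. Then $Q^{-r(\alpha\wedge1)}\le N^{-2\alpha/d}\le\epsilon_0$.

**Lemma SM1.** *For $g\in\mathcal H^\alpha(2^{\alpha+1})$, an admissible circuit computes, from $\boldsymbol\nu\in[0:Q^r]^d$, an integer $G(\boldsymbol\nu)$ such that*
$$|Q^{-r}G(\boldsymbol\nu)-g(Q^{-r}\boldsymbol\nu)|\lesssim\epsilon_0 .$$

*Proof.* Let $m=\lfloor(NT)^{1/d}\rfloor$. For each $k\in[0:m-1]^d$, Taylor's formula gives
$$g((k+u)/m)=p_k(u)+m^{-\alpha}g_k(u),\qquad u\in[0,1]^d .$$
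Here $p_k$ has degree less than $\alpha$ and bounded coefficients, and $g_k$ lies in a fixed $\alpha$-Hölder ball on the cube. The uniform $\delta$-entropy of this ball is $O(\delta^{-d/\alpha})$ [10]. So the ball contains a net with at most $Q$ elements and radius $O(\omega^{-\alpha/d})$.

In a table indexed by $k$, store the coefficients of $p_k$ to accuracy $Q^{-r}$, together with the index of a net element nearest to $g_k$. The circuit computes $k$ and $u$ from $Q^{-r}\boldsymbol\nu=(k+u)/m$, reads the table, and evaluates the stored polynomial by arithmetic.

One further gate reads the net index and the coordinates of $u$, rounded to multiples of $2^{-\lfloor\omega/d\rfloor}$. Its fan-in is at most $2\omega+d\le3\omega$. It returns $m^{-\alpha}$ times the value of that net element at the rounded point, to accuracy $Q^{-r}$. Adding the two results and rounding, we obtain an error of order at most
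$$Q^{-r}+m^{-\alpha}\big(\omega^{-\alpha/d}+2^{-(\alpha\wedge1)\lfloor\omega/d\rfloor}\big)\lesssim\epsilon_0+(NT\omega)^{-\alpha/d}\lesssim\epsilon_0.\qquad∎$$

## SM2. Proofs for Section 2

### SM2.1. Proof of Proposition 2.2

We construct admissible programs with error $O(\epsilon_0)$ for three channels and $O(\epsilon_0+N^{-4})$ for two channels, outside a set of $\mu$-measure at most $N^{-\gamma-1}$.

This suffices. By Lemma 2.3, the resulting networks have depth at most $C_1N$ and $\kappa\le e^{C_2\Lambda}$, with constants $C_1,C_2\ge1$. Take the largest $N=2^{3\omega}\le L/C_1$, and put $\Lambda=N\wedge(C_2^{-1}\log M)$ and $C_0=C_2$. Then $\Lambda\in[\log N,N]$ and $\epsilon_0\asymp\epsilon(L,M)$. Bounded values of $L$ are covered by $f=0$.

*Step 1: shifting the grid.* For $\tau\in[0,1)$ put $\tilde x_j=(x_j+\tau)/2$. By extending $h$, we can write $h(x)=g(\tilde x)$ with $g\in\mathcal H^\alpha(2^{\alpha+1})$. Let
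$$\Omega=\{x:\operatorname{dist}(\tilde x_j,Q^{-r}\mathbb Z)\ge\zeta\text{ for all }j\},\qquad\zeta=Q^{-r}N^{-\gamma-1}/(2d).$$
The average of $\mu(\Omega^c)$ over $\tau$ is at most $2d\zeta Q^r=N^{-\gamma-1}$. Fix a $\tau$ for which this bound holds, and assume from now on that $x\in\Omega$.

*Step 2: reading a coordinate.* Suppose that $z=\nu+t$, where $\nu\ge0$ is short and $|t|\le1$. For a sufficiently large constant integer $c$, we show that an admissible program, reading only $x_j$, produces
$$Q^c\lfloor Q^r\tilde x_j\rfloor+\nu+t. \tag{S4}$$

Choose $c$ so that $\nu<Q^c$ and $e:=Q^{-c-r}(\nu+t)$ satisfies $|e|\le\zeta/2$. Rescale to $z=e$. Suppose inductively that $z=Q^{-i}\lfloor Q^i\tilde x_j\rfloor+e$ for some $i<r$. Then $\tilde x_j-z$ lies in $[kQ^{-i-1},(k+1)Q^{-i-1}]$, at distance at least $\zeta/2$ from the endpoints, where $k$ is the next digit of $\tilde x_j$. A continuous staircase function of $\tilde x_j-z$, with $Q$ steps, therefore adds exactly $kQ^{-i-1}$ to $z$. This is an instruction (A) with $b=-1/2$, size $O(Q)$ and height $Q^{O(1)}$. After $r$ such instructions, multiplication by $Q^{c+r}$ gives (S4).

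*Step 3: three channels.* Set $z=0$ and apply Step 2 to all coordinates. Lemmas SM1 and 2.4, followed by a rescaling, give $Q^{-r}G(\lfloor Q^r\tilde x\rfloor)$. This is within $O(\epsilon_0)$ of $h(x)$. A final update $z\leftarrow\pi_1z$ ensures that $|f|\le1$ on the whole cube.

*Step 4: two channels, reading $x_1$.* Write
$$N\tilde x_1=k+u,\qquad Nu=i+v,$$
with integers $k,i$ and $u,v\in[0,1)$. Then $N^2\tilde x_1=\nu_1+v$, where $\nu_1=Nk+i$. Since $N^2$ divides $Q^r$, both $u$ and $v$ lie in $[\zeta,1-\zeta]$. Let $\delta_0\in(0,1)$ be a small number, fixed in Step 5.

A piecewise affine update maps the initial value $x_1$ to $k+u/2$. Since $T_N(k+u/2)=u/2$, we next apply an instruction (B) with $K=N$ and
$$\psi(u/2)=-u/2+(i+\delta_0v)/N .$$
In both updates we interpolate linearly across the excluded intervals, so both have size $O(N)$ and height $N^{O(1)}$. Multiplication by $N$ gives $z=\nu_1+\delta_0v$.

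Now apply Step 2 for $j=2,\dots,d$. We reach
$$z=\nu+\delta_0v,$$
where the short integer $\nu$ encodes $\nu_1$ and $\boldsymbol\nu'=(\lfloor Q^r\tilde x_j\rfloor)_{j\ge2}$. Admissible circuits compute from $\nu$ the integers
$$B=G(Q^rN^{-2}\nu_1,\boldsymbol\nu'),\qquad D=G(Q^rN^{-2}(\nu_1+1),\boldsymbol\nu')-B .$$
If $D=0$, replace it by $1$. For large $Q$ we then have $1\le|D|\le Q^{r+1}$, and $|D|\lesssim Q^r$. The error bound for linear interpolation gives
$$|Q^{-r}(B+Dv)-h(x)|\lesssim\epsilon_0+N^{-2(\alpha\wedge2)}\lesssim\epsilon_0+N^{-4}. \tag{S5}$$

*Step 5: multiplying $v$ by $D$.* We first show how to divide the carried number by an integer. Let $a(\nu)$ be a nonzero short integer that is computed by an admissible circuit and takes at most $Q$ values. Let $\nu_{\max}$ bound $\nu$. Choose a short integer $A$ so large that the intervals $a\cdot[A-1,A+\nu_{\max}+1]$, for the possible values of $a$, are at least $1$ apart.

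Apply Lemma 2.4 with $\lambda=\delta$ to the function $a(\nu)(\nu+A)$, and rescale by $1/\delta$. Then apply the update that equals $z/a-A$ on the interval belonging to $a$. The result is an admissible program that maps
$$\nu+t\longmapsto\nu+\frac{t}{\delta\,a(\nu)}\qquad(|t|\le\delta). \tag{S6}$$

Next we approximate $1/D$, up to a constant, by a product of such integers. Put $\rho=Q^{r+1}/|D|$. Let $a_0$ have the sign of $D$, with $|a_0|$ the largest power of $Q$ not exceeding $\rho$. Define
$$\rho_1=\rho/|a_0|,\qquad a_i=\lfloor Q^{i-1}\rho_i\rfloor,\qquad\rho_{i+1}=Q^{i-1}\rho_i/a_i\qquad(1\le i\le13).$$
Since $1\le\rho_1<Q$, induction gives
$$Q^{i-1}\le a_i<Q^{i-1}+Q,\qquad1\le\rho_{i+1}<1+Q^{1-i}.$$
Thus each of $a_0,\dots,a_{13}$ takes at most $Q$ values, and each is computed from $D$ by arithmetic on short integers. Moreover,
$$\frac1{a_0a_1\cdots a_{13}}=Q^{-r-79}D\rho_{14},\qquad0\le\rho_{14}-1<Q^{-12}=N^{-4}.$$

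Fourteen applications of (S6) therefore give $z=\nu+\lambda D\rho_{14}v$, where $\lambda/\delta_0$ is a positive constant, independent of $x$ and $\delta_0$, between $e^{-O(\Lambda)}$ and $e^{O(\Lambda)}$. Take $\delta_0=e^{-C\Lambda}$ with $C$ large. Then the smallness conditions hold in all these applications, and in one more application of Lemma 2.4, to the function $B$.

That last application gives $\lambda(B+D\rho_{14}v)$. Multiply by $Q^{-r}/\lambda$ and apply $\pi_1$. By (S5), the error is $O(\epsilon_0+N^{-4})$. No instruction (A) has read $x_1$, so two channels suffice. ∎

### SM2.2. Proof of Theorem 2.1

*Upper bounds for $p<\infty$.* For $J=1$ take $f=0$. For $J\ge2$, apply Proposition 2.2 to Lebesgue measure with $\gamma=2p\alpha/d$.

*Upper bound for $p=\infty$.* Use the shifts $\tau_i=2iQ^{-r}/(d+1)$ for $i\in[0:d]$, and take $\zeta=Q^{-r}/(8(d+1))$. Let $f_i$ be the function from Step 3 above for the shift $\tau_i$, and put
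$$\chi_{ij}(x)=\frac2\zeta\operatorname{dist}\Big(\frac{x_j+\tau_i}2,\ Q^{-r}\mathbb Z\Big)-3,\qquad f=\max_i\min\{f_i,\chi_{i1},\dots,\chi_{id}\}.$$
Each minimum is at most $h+O(\epsilon_0)$, because either $f_i$ is accurate or some $\chi_{ij}\le-1$. For each $j$, the distance in $\chi_{ij}$ is less than $2\zeta$ for at most one $i$. So for some $i$ all $\chi_{ij}\ge1$, and the corresponding minimum equals $f_i=h+O(\epsilon_0)$. Hence $\|f-h\|_\infty\lesssim\epsilon_0$.

Each $\chi_{ij}$ has an admissible program, since $\operatorname{dist}(Q^rt,\mathbb Z)$ is the $r$-fold iterate of $t\mapsto\operatorname{dist}(Qt,\mathbb Z)$. Run all these programs in succession on three channels. Keep the running minimum and maximum, with offset $H$, in two more channels. The identities $a\wedge b=a-\sigma(a-b)$ and $a\vee b=a+\sigma(b-a)$ update them with $O(1)$ layers whose filters are bounded. The norm estimate in SM1.1 is unaffected.

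*Lower bounds specific to $J\le2$.* If $J=1$, then $f$ is monotone in $x_1$ for fixed $x_2,\dots,x_d$. The function $(x_1-1/2)^2$ has positive $L^1$ distance from such functions, and a small multiple of it lies in $\mathcal H^\alpha(1)$. If $J=2$, Theorem 2.6 applied to a small multiple of $x_1+x_1^2$ gives the bound $L^{-4}$.

*The lower bound $\epsilon(L,M)$.* We use a standard packing argument; compare [14]. Let $K=m^d$. Sums of disjoint bumps and the Varshamov–Gilbert lemma give $2^{K/8}$ functions in $\mathcal H^\alpha(1)$ that are bounded by $\delta\asymp K^{-\alpha/d}$ and are $c\delta$-separated in $L^1$. Suppose that each of them is within $c\delta/4$ of a network in $L^1$. The truncations of these networks by $\pi_\delta$ are then $c\delta/2$-separated, so (2.2) gives
$$K\lesssim L\log(LMK).$$

A network has $O(L)$ parameters and is evaluated with $O(L)$ arithmetic operations and comparisons. The pseudo-dimension $V$ of the class is at most a constant times the product of these two numbers [1, Theorem 8.4], so $V\lesssim L^2$. By [5], a $[0,1]$-valued class of pseudo-dimension $V$ has at most $e(V+1)(2e/t)^V$ elements that are $t$-separated in $L^1$. Applied to the rescaled truncations, this gives $K\lesssim L^2$.

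One of the two bounds on $K$ fails when $K$ is a sufficiently large constant multiple of $L(\log M\wedge L)$. For this $K$, the approximation error is at least $c\delta/4\asymp\epsilon(L,M)$. ∎

### SM2.3. Proof of Theorem 2.7

(1) The proof of Lemma 2.3 applies to a fully connected network with one neuron for $z+H$, one for $y$, and one for each coordinate that is to be read. For $d=1$, Step 3 of SM2.1 therefore needs width three.

For $d\ge2$, keep only $x_2,\dots,x_d$ in separate neurons, so that the width is $d+1$. Start from $z=\delta_0x_1$ and apply Step 2 for $j\ge2$, reaching $z=\nu+\delta_0x_1$. Copy this value into the neuron that held $x_2$. Lemma 2.4 with $\lambda=0$, followed by a rescaling, turns $z$ into $x_1$. Exchange $z$ with the copy. Now $z=\nu+\delta_0x_1$ again, and $x_1$ is available in its own neuron.

Apply Step 2 for $j=1$, then Lemmas SM1 and 2.4 with $\lambda=\delta$, and finally rescale and truncate. For $\delta_0=e^{-C\Lambda}$ with $C$ large, all smallness conditions hold, and the term $\delta_0x_1$ adds an error of at most $Q^{-r}$. The copy and the exchange have bounded weights and biases $O(H)$, so the norm estimate is unaffected.

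(2) For $d=1$, this was shown in the proof of Theorem 2.6. For $d\ge2$, we make an argument of [4] quantitative.

Let $\Omega_\ell\subseteq[0,1]^d$ be the convex set on which all pre-activations in the first $\ell$ layers are positive. On $\Omega_{\ell-1}$, the pre-activation of layer $\ell$ is an affine map $B_\ell x+c_\ell$, with $B_\ell\in\mathbb R^{d\times d}$. Split $\Omega_{\ell-1}\setminus\Omega_\ell$ into $d$ convex sets, according to the first nonpositive coordinate $i$. On the $i$th set, $f$ is constant along a direction orthogonal to the other $d-1$ rows of $B_\ell$. On $\Omega_L$, the function $f$ is affine, so it is also constant along some direction.

The cube is thus a union of $dL+1$ convex sets, on each of which $f$ is constant along some direction. Take $h(x)=\|x\|_2^2$. On each chord in that direction, the set $\{|f-h|\le\epsilon\}$ has length at most $3\sqrt\epsilon$. The projection of the cube onto a hyperplane has volume at most $\sqrt d$. Therefore
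$$|\{|f-h|\le\epsilon\}|\le3\sqrt d\,(dL+1)\sqrt\epsilon,$$
which is at most $1/2$ for $\epsilon=cL^{-2}$ with $c$ small. ∎

## SM3. Proofs for Sections 3 and 4

The upper bounds use the following standard oracle inequality.

**Lemma SM2.** *Let $Z_f$ be the excess loss of $f\in\mathcal F$, let $\mathcal R(f)=\mathbb EZ_f\ge0$, and let $\widehat f$ minimize the sample mean $\overline Z_f$. Suppose that $|Z_f-Z_g|\le W\|f-g\|_\infty$ with $\mathbb EW\lesssim1$. Suppose also that, for some $\lambda>0$ and $a\ge0$,*
$$\mathbb Ee^{-\lambda Z_f}\le e^{\lambda(a-\mathcal R(f)/4)}\qquad(f\in\mathcal F). \tag{S7}$$
*Then*
$$\mathbb E\mathcal R(\widehat f)\lesssim\inf_{f\in\mathcal F}\mathcal R(f)+a+\frac{\log\mathcal N(1/n,\mathcal F,\|\cdot\|_\infty)}{\lambda n}+\frac1n .$$

*Proof.* Take a $2/n$-net $\mathcal G\subseteq\mathcal F$ with at most $\mathcal N=\mathcal N(1/n,\mathcal F,\|\cdot\|_\infty)$ elements. By (S7), independence and Jensen's inequality,
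$$\mathbb E\max_{g\in\mathcal G}\big(\mathcal R(g)/4-a-\overline Z_g\big)\le\frac{\log\mathcal N}{\lambda n}.$$
Apply this to the element of $\mathcal G$ nearest to $\widehat f$, and use $\mathbb E\overline Z_{\widehat f}\le\inf_f\mathcal R(f)$. ∎

### SM3.1. Proof of Theorem 3.1

With $\Delta=(f-h)(X)\in[-2,2]$, we have $Z_f=\Delta^2-2\xi\Delta$, and we may take $W=4+2|\xi|$. For $\lambda=\frac12\wedge\frac1{4\varsigma^2}$,
$$\mathbb E[e^{-\lambda Z_f}\mid X]\le e^{-\lambda\Delta^2/2}\le1-\lambda\Delta^2/4 .$$
So (S7) holds with $a=0$. Since $\log M_n\asymp\log n$, Lemma SM2, Proposition 2.2 with $\gamma=4\alpha/d$, and (2.2) give
$$\mathbb E\|\widehat f_n-h\|_{L^2(\mu)}^2\lesssim(L_n\log n)^{-2\alpha/d}+\mathbf 1_{\{J=2\}}L_n^{-8}+\frac{L_n\log n}{n}.$$
The middle term is of lower order than the first when $\alpha<4d$, and dominates it when $\alpha\ge4d$. Substituting $L_n$ proves both claims. ∎

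### SM3.2. Proof of Theorem 3.2

Let $K=\lceil n^{1/9}\rceil$. We distinguish three cases.

*Case 1: $M_n\le1/2$.* For $h\equiv1$, the squared error is at least $1/4$.

*Case 2: $L_n<K+2$.* Take Lebesgue measure and $h=c(x_1+x_1^2)$, with $c$ so small that $h\in\mathcal H^\alpha(1)$ and $|h|\le1/2$. Truncation by $\pi_1$ cannot reduce a pointwise error below $1/2$. By Theorem 2.6, every member of $\mathcal F_n$ therefore has squared error $\gtrsim L_n^{-8}\gtrsim n^{-8/9}$.

*Case 3: $M_n>1/2$ and $L_n\ge K+2$.* Take $h=0$, and let $\mu$ be uniform on the points $(k/K,0,\dots,0)$ for $k\in[1:K]$. Let $n_k$ and $\overline Y_k$ be the number and the mean of the responses at the $k$th point. Given positive counts, the variables $\sqrt{n_k}\,\overline Y_k$ are independent and standard normal. Hence, with probability tending to one,
$$\frac n{2K}\le n_k\le\frac{2n}K\ \text{ for all }k,\qquad\max_k|\overline Y_k|\le n^{-1/3},\qquad\sum_kn_k\overline Y_k^2\ge\frac K2 .$$

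On this event, the piecewise linear interpolant of the means that vanishes at $0$ has the form
$$A\sum_{i=0}^{K-1}c_i\sigma(x_1-i/K),\qquad\sum_i|c_i|=1,\qquad0<A\le4K^2n^{-1/3}.$$
We realize it with two channels. The first layer sets $(P,y)=(1,x)$. The next $K$ layers are
$$(P,y)\leftarrow\big(\sigma(P+c_iy),\ \sigma(y-1/K)\big),$$
during which $P$ stays nonnegative. The last layer sets $y=1$, and the output is $A(P_1-y_1)$. This network has depth $K+2$ and $\kappa\le2e^2A$, which is less than $1/2$ for large $n$.

Every minimizer in (3.1) therefore equals $\overline Y_k$ at the $k$th point. Its squared error is $K^{-1}\sum_k\overline Y_k^2\ge K/(4n)\ge n^{-8/9}/4$. ∎

### SM3.3. Proof of Theorem 4.1

Let $f^*=\operatorname{sgn}(2\eta-1)$. For $|f|\le1$, we have
$$Z_f=Y(f^*-f)(X),\qquad\mathcal R_\phi(f)=\mathbb E\big[|f-f^*|\,|2\eta-1|\big].$$
For $u\in(0,1]$, condition (4.1) gives
$$\mathbb EZ_f^2\le2\,\mathbb E|f-f^*|\le2\mathcal R_\phi(f)/u+4c_qu^q .$$
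Since $e^{-t}\le1-t+t^2$ for $|t|\le1$, inequality (S7) holds with $\lambda=u/4$ and $a=c_qu^{q+1}$.

Apply Proposition 2.2 to $(2\eta-1)/(2R+1)$, with $\gamma=(q+1)\alpha/d+1$ and $M=L_n^{C_0}$, and rescale the output. For large $n$, this gives a network $g$ and a number
$$u\asymp(L_n\log n)^{-\alpha/d}\asymp n^{-\frac{\alpha}{(q+2)\alpha+d}}$$
such that $|g-(2\eta-1)|\le u$ outside a set of probability $O(u^{q+1})$. For $J=2$, we have used $\alpha<4d$ here.

If $C_1$ is large, then $f=\pi_1(g/u)$ belongs to $\mathcal F_n$. As in [25], $f$ agrees with $f^*$ wherever $|2\eta-1|\ge2u$, apart from the exceptional set. Hence $\mathcal R_\phi(f)\lesssim u^{q+1}$. Lemma SM2 and (2.2) now give
$$\mathbb E\,\mathcal R_\phi(\widehat f_{\phi,n})\lesssim u^{q+1}+\frac{L_n\log n}{un}\asymp n^{-\frac{(q+1)\alpha}{(q+2)\alpha+d}}.\qquad∎$$
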